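\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\bE}{\mathbb E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\RR}{\mathcal R^{\#}\mathcal R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hom}{\mathsf{Hom}}
\newcommand{\Block}{\mathsf{Block}}
\newcommand{\Gauss}{\mathsf{Gauss}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\All}{\mathsf{All}}

\begin{document}
\title{Minimax estimation of the Wigner function over all Gaussian measurement protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
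We estimate the Wigner function of a light beam at a point from $n$ identically prepared pulses, and we let the statistician choose the measurement as well as the estimator. The pulses may be squeezed, made to interfere with one another, and measured by homodyne detectors with unlimited feed-forward. We prove that no such Gaussian protocol improves on the rate of ordinary homodyne tomography. The minimax squared error is of order $(\log n)^3/n$ over analytic Wigner functions, and $n^{-4/7}$ over all states of bounded energy. In the analytic case a Gaussian protocol can lower the asymptotic constant by at most $26\%$, and not at all if it uses feed-forward only between blocks of pulses. These limits do not follow from positivity in phase space: general measurements with nonnegative Wigner function have the faster minimax rates $(\log n)^2/n$ and $n^{-2/3}$.
\end{abstract}

\section{Introduction}

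A quantum system is disturbed by the measurement which probes it, so a statistician who wants to learn its state must first decide what data to collect. For a beam of light the usual choice is quantum homodyne tomography \cite{VR}, in which each pulse is measured on its own, along a random direction of phase space. Similar equipment can do much more. With beam splitters, squeezers and homodyne detectors one can make all the pulses interfere, measure part of the resulting field, and use the result to decide what is done with the rest. Such schemes are called Gaussian protocols. This paper asks whether homodyne tomography wastes information which a Gaussian protocol could recover.

Our parameter is the value $W(z)$ of the Wigner function at a point. Gu\c t\u a and Artiles \cite{GA}, extending work of Cavalier \cite{Cav} on emission tomography, found the exact minimax risk for homodyne data over a class of analytic Wigner functions. It has order $(\log n)^3/n$. They optimize the estimator and keep the measurement fixed, as do the papers \cite{BGA,LMP} on noisy detectors. There appears to be room for a better measurement. If $W$ were a probability density which could be sampled directly, the rate would be $(\log n)^2/n$. With an ideal photon counter, which is not a Gaussian device, it is $1/n$ \cite{Roy,BW}.

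The usual way to bound the power of Gaussian protocols is by simulation. When $W\ge0$, their outcomes can be generated from independent samples of $W$ \cite{ME}. Sabapathy and Winter \cite{SW} used this to recover the theorem of Takeoka and Sasaki \cite{TS} that homodyne detection is the best Gaussian test between two coherent states, and to hide data from Gaussian observers; see also \cite{Lami}. Chen et al.\ \cite{CMF} used it to obtain lower bounds for learning Gaussian states. The argument applies equally to every measurement with nonnegative Wigner function, and in our problem it cannot give more than $(\log n)^2/n$. The closest work which goes further is that of Chen, Gong, Ye and Zhang \cite{CGYZ}. They bound the Fisher information about a squeezed vacuum when Gaussian measurements are applied adaptively to successive blocks of copies. Here the states are not Gaussian, the model is nonparametric, and the unmeasured light may be kept from one round to the next.

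Section \ref{sec.setup} describes the classes of measurements. In Section \ref{sec.main} we prove that the minimax squared errors have the following orders. The last column is truncated at $1$.
\[
\begin{array}{l|c|c}
\text{measurement}&\text{analytic class}&\text{mean photon number}\le E\\ \hline
\text{homodyne tomography}&(\log n)^3/n&(E^{3/2}/n)^{4/7}\\
\text{any Gaussian protocol}&(\log n)^3/n&(E^{3/2}/n)^{4/7}\\
\text{any Wigner-positive measurement}&(\log n)^2/n&(E/n)^{2/3}\\
\text{any measurement}&1/n&1/n
\end{array}
\]
The main result is the lower bound in the second row, together with its constant. In the normalization of \cite{GA}, where homodyne tomography has asymptotic risk $1$, every Gaussian protocol has asymptotic risk at least $0.745$, and protocols which work block by block cannot go below $1$. We also obtain pairs of states which Wigner-positive measurements distinguish almost perfectly and Gaussian protocols almost not at all. The size of the gap between these two classes is one of the questions raised in \cite{SW}.

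As in \cite{Cav,GA}, we apply the van Trees inequality to a perturbation of small width $1/T$. The new step is a bound on the Fisher information, which is no longer a sum over pulses as it is for separable measurements \cite{GM}. We follow each pulse up to the random time at which a fixed fraction of it has reached the detectors. By then the unobserved conjugate quadratures have blurred it over a distance of order one, which costs a factor $T$ in information. On the other hand, the protocol cannot yet have compared it with another pulse at resolution $1/T$. The blurred contributions of different pulses are therefore almost orthogonal. This argument is Lemma \ref{lem.key}, proved with the other lemmas in Section \ref{sec.lemmas}.

\section{Gaussian protocols and the Wigner function}\label{sec.setup}

We identify the point $z=(q,p)$ of phase space with $q+ip$. On $\C^N$ we use the real inner product $\ip xy=\operatorname{Re}x^*y$, and we put $[z,\phi]=q\cos\phi+p\sin\phi$. The Fourier transform is $\widetilde f(w)=\int f(\zeta)e^{-i\ip w\zeta}d\zeta$. The centred normal density on $\R^2$ with covariance $\Sigma$ is written $\varphi_\Sigma$, or $\varphi_a$ when $\Sigma=aI$.

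\subsection{States and homodyne data}

A state of one mode of light is a positive operator $\rho$ of trace one on $L_2(\R)$. Its Wigner function $W$ is defined by $\widetilde W(u,v)=\Tr(\rho e^{-iu\mathbf Q-iv\mathbf P})$, where $[\mathbf Q,\mathbf P]=i$. Let $(p_k)$ be the photon number distribution of the state translated by $-z$. Then \cite{Roy,CG}
\begin{equation}\label{eq.parity}
\pi W(z)=\Tr(\rho\Pi_z)=\sum_k(-1)^kp_k,\qquad
\pi (W*\varphi_{s/2})(z)=\frac1{1+s}\sum_k\Big(-\frac{1-s}{1+s}\Big)^kp_k
\end{equation}
for $0<s\le1$. The displaced parity $\Pi_z$ is an observable with values $\pm1$.

The Wigner functions of pure Gaussian states are the normal densities whose covariance has determinant $1/4$. That of the vacuum is
\[
\Gamma(\zeta)=\varphi_{1/2}(\zeta)=\pi^{-1}e^{-|\zeta|^2}.
\]
We denote by $\cC$ the cone of integrals of such densities against finite positive measures. An element $W$ of $\cC$ with mass one is the Wigner function of a state, whose mean photon number is $\frac12\int(|\zeta|^2-1)W(\zeta)d\zeta$.

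In homodyne tomography each pulse gives a pair $(X,\Phi)$. The phase $\Phi$ is uniform on $[0,\pi]$, and given $\Phi=\phi$ the variable $X$ has a density $p(x,\phi)$ with Fourier transform $t\mapsto\widetilde W(te^{i\phi})$. Thus $X-[z,\Phi]$ has density
\[
\bar p(x)=\frac1\pi\int_0^\pi p(x+[z,\phi],\phi)\,d\phi .
\]
The even part of $\bar p$ is $\sum_kp_k\psi_k^2$, where $\psi_k$ are the Hermite functions, so it is bounded by an absolute constant. When $\bar p$ is continuous we write $\RR[W](z)=2\pi\bar p(0)$, in agreement with \cite{GA}.

\subsection{Classes of measurements}

A Gaussian unitary is one which acts on Wigner functions by an affine symplectic change of variables. A \emph{Gaussian protocol} on $n$ pulses adds any finite number of modes in the vacuum state, giving $N$ modes in all. At step $t=1,\dots,N$ it applies a Gaussian unitary to the modes not yet measured, and then measures $\mathbf Q$ on one of them, with result $Y_t$. The unitary is any measurable function of $Y_1,\dots,Y_{t-1}$ and of a random seed. The data $Y$ consist of the seed and all the results. Gaussian ancillas, Gaussian channels, heterodyne detection and weak Gaussian measurements are all covered by this definition \cite{SW}. None of our bounds depends on $N$ or on the amount of squeezing.

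A \emph{block protocol} is a Gaussian protocol which treats the pulses in successive blocks. Each block, with its own ancillas, undergoes one Gaussian unitary and is then measured completely. The size of the block and the unitary may depend on earlier results. A single block containing all the pulses is allowed.

If the input modes are independent and have nonnegative Wigner functions, then $Y$ can be generated by the following \emph{phase space model} \cite{ME}. Draw independent points $Z_1,\dots,Z_N$ from these Wigner functions, replace each unitary by its symplectic map, and read off the $q$ coordinate at each measurement. Indeed, in either description the density of the results at $y$ is that of the fixed circuit selected by $y$, and for a fixed circuit it is a marginal of the transformed Wigner function.

More generally, a measurement on $n$ pulses is \emph{Wigner-positive} if the Weyl symbols of its effects form a Markov kernel from $\C^n$ to the space of outcomes. When $W\ge0$, its outcome is then a randomization of $n$ independent samples from $W$. We have five nested classes,
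\[
\Hom\subset\Block\subset\Gauss\subset\Pos\subset\All,
\]
namely homodyne tomography, block protocols, Gaussian protocols, Wigner-positive measurements, and all joint measurements on the $n$ pulses.

\section{The main results}\label{sec.main}

Fix $z\in\R^2$ and $\beta,L>0$. The first parameter space is the class $\cW(\beta,L)$ of Wigner functions with
\[
\|W\|_\beta^2:=\frac1{4\pi^2}\int|\widetilde W(w)|^2e^{2\beta|w|}\,dw\le L .
\]
The second is the class $\cE(E)$ of Wigner functions of all states with mean photon number at most $E$. For a class $\mathsf M$ of measurements and a parameter space $\mathcal S$, let
\[
R_n(\mathsf M,\mathcal S)=\inf\ \sup_{W\in\mathcal S}\bE\big[(\widehat W_n-W(z))^2\big].
\]
The infimum is over measurements in $\mathsf M$ and estimators $\widehat W_n$ based on their outcomes.

To compare constants we use the normalization of \cite{GA}. Let $\alpha_n\to0$ with $\alpha_n(\log n)^{1/3}\to\infty$, and let $\cW(\beta,L,\alpha_n)$ consist of the $W\in\cW(\beta,L)$ with $\RR[W](z)\ge\alpha_n$. Put
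\[
r_n^2(W)=\frac{\RR[W](z)}{192\pi^2\beta^3}\,\frac{(\log n)^3}{n},\qquad
R_n^*(\mathsf M)=\inf\ \sup_{W\in\cW(\beta,L,\alpha_n)}\frac{\bE[(\widehat W_n-W(z))^2]}{r_n^2(W)} .
\]
Finally, set $d=3$ for $\Hom$, $\Block$ and $\Gauss$, set $d=2$ for $\Pos$, and set $d=0$ for $\All$. In the theorems, $c$ and $C$ are positive constants depending only on $\beta$, $L$ and $z$.

\subsection{The upper bounds}

The first assertion below is the upper bound of \cite{GA}. We include its short proof to make the uniformity in $W$ explicit.

\begin{theorem}\label{thm.upper}
We have $\limsup_nR_n^*(\Hom)\le1$. For each of the five classes $\mathsf M$, and all $n\ge2$ and $E\ge1$,
\[
R_n(\mathsf M,\cW(\beta,L))\le C\frac{(\log n)^d}n,\qquad
R_n(\mathsf M,\cE(E))\le C\min\Big\{1,\Big(\frac{E^{d/2}}n\Big)^{4/(4+d)}\Big\}.
\]
\end{theorem}

\begin{proof}
For $\All$, measure $\Pi_z$ on each pulse and average. It remains to treat $\Hom$ and $\Pos$. In both cases we estimate without bias a smoothed value
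\[
W_\chi(z)=\frac1{4\pi^2}\int\chi(|w|/T)\,\widetilde W(w)e^{i\ip wz}\,dw .
\]

\noindent\emph{The bias.} On $\cW(\beta,L)$ we take $T=\log n/(2\beta)$ and $0\le\chi\le1$ with $\chi=1$ on $[0,1]$. By Cauchy--Schwarz,
\[
|W_\chi(z)-W(z)|^2\le\frac L{4\pi^2}\int_{|w|>T}e^{-2\beta|w|}dw\le C\frac{\log n}n .
\]
On $\cE(E)$ we take $\chi(x)=e^{-x^2/4}$ and $T\ge1$. Then \eqref{eq.parity} with $s=T^{-2}$ gives
\begin{equation}\label{eq.bias}
\pi|W_\chi(z)-W(z)|\le s\sum_k(2k+1)p_k\le s\,(4E+2+2|z|^2)\le CE/T^2 .
\end{equation}

\noindent\emph{Homodyne tomography.} Let $K_T(x)=\frac1{4\pi}\int|t|\chi(|t|/T)e^{itx}dt$, with $\chi=1_{[0,1]}$ in the analytic case. In polar coordinates one sees that $K_T([z,\Phi]-X)$ has mean $W_\chi(z)$. Since $K_T(x)=T^2K_1(Tx)$ is even, the second moment is $\int K_T^2\bar p\le CT^3$.

For $\chi=1_{[0,1]}$ we have $\int K_T^2=T^3/(12\pi)$ and $|K_1(x)|\le C/(1+|x|)$. On $\cW(\beta,L)$ the bounds $|\widetilde W|\le1$ and $\int|\widetilde W|\le C$ show that $\bar p$ is uniformly bounded and uniformly Lipschitz. Hence
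\[
\int K_T^2\bar p=\frac{T^3\bar p(0)}{12\pi}+O(T^2\log T)=nr_n^2(W)+O(T^2\log T)
\]
uniformly in $W$. By the condition on $\alpha_n$, this proves the first assertion.

\medskip\noindent\emph{A Wigner-positive measurement.} In the analytic case we now take $\chi$ smooth with compact support. In both cases $W_\chi(z)=\int kW$ for a real function $k=k_+-k_-$ with $\|k\|_1\le C$ and $\|k\|_\infty\le CT^2$, where $k_\pm$ are its positive and negative parts. For integrable $f$, the operator $\mathrm{Op}(f)=\pi^{-1}\int f(\zeta)\Pi_\zeta d\zeta$ has Weyl symbol $f$ and norm at most $\|f\|_1/\pi$. Put
\[
a=\|k\|_1/\pi,\qquad b=\|k\|_\infty+3a,\qquad
\mathbf M_\pm=\frac{\mathrm{Op}(k_\pm)+a}b,\qquad \mathbf M_0=1-\mathbf M_+-\mathbf M_- .
\]
Then $\mathbf M_\pm\ge0$ and $\mathbf M_++\mathbf M_-\le3a/b\le1$, so these operators define a measurement. Their symbols $(k_\pm+a)/b$ and $1-(|k|+2a)/b$ are nonnegative. Give the three outcomes the values $b$, $-b$ and $0$. The resulting variable has mean $\int kW$ and second moment at most $3ab\le CT^2$.

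\medskip
Averaging over the pulses gives variance at most $CT^d/n$ for both $\Hom$ and $\Pos$, which settles the analytic case. On $\cE(E)$ the risk is at most $C(E^2T^{-4}+T^d/n)$. We take $T=(nE^2)^{1/(4+d)}$, or use the estimator $0$ when $n<E^{d/2}$.
\end{proof}

\subsection{The lower bounds}

The constant for general Gaussian protocols is expressed through
\begin{equation}\label{eq.gamma}
\kappa(x)=\sqrt{1-(1+x^2)^{-2}},\qquad \gamma=3\int_0^1x^2\kappa(x)\,dx=0.7455\ldots
\end{equation}

\begin{theorem}\label{thm.lower}
We have
\[
\liminf_{n\to\infty}R_n^*(\Gauss)\ge\gamma,\qquad \lim_{n\to\infty}R_n^*(\Block)=1 .
\]
For each of the five classes $\mathsf M$, and all $n\ge2$ and $E\ge1$,
\[
R_n(\mathsf M,\cW(\beta,L))\ge c\frac{(\log n)^d}n,\qquad
R_n(\mathsf M,\cE(E))\ge c\min\Big\{1,\Big(\frac{E^{d/2}}n\Big)^{4/(4+d)}\Big\}.
\]
\end{theorem}

We do not determine the exact constant for $\Gauss$, which lies between $\gamma$ and $1$.

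\begin{proof}
Consider first $\All$. Each of the convex sets $\cW(\beta,L)$ and $\cE(1)$ contains two functions with different values at $z$. Any measurement on $n$ copies of a mixture of the two states is a randomization of $n$ Bernoulli variables, whose mean is the mixing weight. The risk is therefore at least $c/n$.

For the other classes we move the origin of phase space to $z$. Translations preserve $\cW(\beta,L)$ and the classes $\Block$, $\Gauss$ and $\Pos$. For $W\in\cC$ the energy constraint becomes $\frac12\int(|\zeta+z|^2-1)W(\zeta)d\zeta\le E$.

\medskip\noindent\emph{Construction of the perturbation.} A \emph{profile} is a nonzero finite sum $H=\sum_lH_l$ of smooth nonnegative functions supported in disjoint intervals $[a_l,b_l]\subset(0,1)$. Constants may now depend on $H$. We put
\begin{equation}\label{eq.Lambda}
\Lambda_{\Gauss}=\sum_l\frac1{\kappa(a_l)}\int H_l^2,\qquad\Lambda_{\Block}=\int H^2 .
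\end{equation}
For $T\ge1$ define a real radial function $h_T$ by $\widetilde h_T(w)=T^{-2}H(|w|/T)$. Then
\[
\|\widetilde h_T\|_1\le C,\qquad\|h_T\|_2^2\le CT^{-2},\qquad h_T(0)=\frac1{2\pi}\int xH(x)\,dx,
\]
and $\bar h_T:=\int\Gamma h_T$ tends to zero as $T\to\infty$.

\medskip\noindent\emph{Construction of the family.} Fix $0<\epsilon\le1/2$. Let $0<\theta_0\le1$, and let $V$ satisfy
\begin{equation}\label{eq.V}
\int V=1-\epsilon,\qquad V+\theta\Gamma h_T\in\cC\quad\text{for }|\theta|\le\theta_0 .
\end{equation}
Lemma \ref{lem.mix} will provide such functions. Put $\epsilon_\theta=\epsilon-\theta\bar h_T$ and
\begin{equation}\label{eq.family}
W_\theta=\epsilon\Gamma+V+\theta\,\Gamma(h_T-\bar h_T)=\epsilon_\theta\Gamma+(V+\theta\Gamma h_T),\qquad|\theta|\le\theta_0 .
\end{equation}
For large $T$ this function belongs to $\cC$ and has mass one, so it is the Wigner function of a state.

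Let $I(\theta)$ be the Fisher information of the outcome of a measurement on $n$ copies. Lemma \ref{lem.info} states that, as $T\to\infty$,
\begin{align}
I(\theta)&\le\frac{n(\Lambda_{\mathsf M}+o(1))}{\epsilon\pi^{5/2}T^3}+Cn^2e^{-\delta T^2}&&\text{for }\mathsf M=\Block,\Gauss,\label{eq.IG}\\
I(\theta)&\le CnT^{-2}&&\text{for }\mathsf M=\Pos,\label{eq.IP}
\end{align}
with $\delta>0$. The van Trees inequality \cite{GL}, with the prior $\theta_0^{-1}\cos^2(\pi\theta/2\theta_0)$, says that any estimator of $\theta$ has maximal squared risk at least $(\sup I+\pi^2\theta_0^{-2})^{-1}$. It applies because the likelihood ratio of the outcome with respect to $\theta=0$ is a polynomial in $\theta$ with bounded coefficients. Since $W_\theta(0)$ is affine in $\theta$, with slope $(h_T(0)-\bar h_T)/\pi$, we obtain
\begin{equation}\label{eq.vT}
\sup_{|\theta|\le\theta_0}\bE_\theta\big[(\widehat W_n-W_\theta(0))^2\big]\ge
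\frac{\big(\int xH\,dx\big)^2+o(1)}{4\pi^4\big(\sup_\theta I(\theta)+\pi^2\theta_0^{-2}\big)} .
\end{equation}

\medskip\noindent\emph{The analytic class.} Choose $\epsilon$ with $\epsilon\|\Gamma\|_\beta<\sqrt L$. For $0<\eta<1$ let
\[
T=\frac{\eta\log n}{2\beta},\qquad\theta_0=n^{-(1+\eta)/4},\qquad V=(1-\epsilon)\varphi_{T^2}.
\]
As $\theta_0T^2\to0$, Lemma \ref{lem.mix}(i) gives \eqref{eq.V} for large $n$. Multiplication by $e^{i\ip w\zeta}$ increases the norm $\|\cdot\|_\beta$ by a factor of at most $e^{\beta|w|}$. Hence
\[
\theta_0\|\Gamma(h_T-\bar h_T)\|_\beta\le C\theta_0e^{\beta T}=Cn^{(\eta-1)/4}\to0 .
\]
Also $\|\varphi_{T^2}\|_\beta\to0$. Since $W_\theta$ is radial,
\[
\RR[W_\theta](0)=2\pi\int W_\theta(0,p)\,dp=2\sqrt\pi\,\epsilon+o(1).
\]
Thus the whole family lies in $\cW(\beta,L,\alpha_n)$ for large $n$, and uniformly in $\theta$,
\[
r_n^2(W_\theta)=\frac{\epsilon T^3}{12\pi^{3/2}\eta^3n}(1+o(1)).
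\]
Both $n^2e^{-\delta T^2}$ and $\theta_0^{-2}$ are $o(n/T^3)$. It follows from \eqref{eq.IG} and \eqref{eq.vT} that
\[
\liminf_{n\to\infty}R_n^*(\mathsf M)\ge\eta^3\,\frac{3\big(\int xH\,dx\big)^2}{\Lambda_{\mathsf M}},\qquad\mathsf M=\Block,\Gauss .
\]
We let $\eta\to1$. For $\Block$ we let $H(x)$ tend to $x$ in $L_2(0,1)$, and the ratio tends to $1$. Theorem \ref{thm.upper} gives the matching upper bound. For $\Gauss$ we let $H_l(x)$ tend to $x\kappa(a_l)$ in $L_2(a_l,b_l)$. The ratio tends to $3\sum_l\kappa(a_l)\int_{a_l}^{b_l}x^2dx$, which approaches $\gamma$ as the intervals become short and fill $(0,1)$.

The same family, with \eqref{eq.IG} or \eqref{eq.IP}, gives $R_n\ge c(\log n)^d/n$ for large $n$. This extends to all $n\ge2$ because $R_n$ is nonincreasing in $n$.

\medskip\noindent\emph{States of bounded energy.} Fix any profile and put $\epsilon=1/(2+|z|^2)$. Take $A$ and $V_T$ from Lemma \ref{lem.mix}(ii). Let $T_0\ge1$ be a large constant and $c_0>0$ a small one. For $T\ge T_0\sqrt E$ put
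\[
\theta_0=\frac{c_0E}{T^2},\qquad V=\theta_0V_T+\Big(1-\epsilon-\theta_0\int V_T\Big)\Gamma(\cdot+z).
\]
Condition \eqref{eq.V} holds when $c_0A\le1/2$.

We check the energy of the three components of $W_\theta$. The function $\Gamma(\cdot+z)$ is the original vacuum and contributes nothing. For large $T_0$ we have $\epsilon_\theta\le3\epsilon/2$, so $\epsilon_\theta\Gamma$ contributes $\epsilon_\theta|z|^2/2\le3/4$. The component $\theta_0V_T+\theta\Gamma h_T$ lies between $0$ and $2\theta_0V_T$, and contributes at most
\[
2\theta_0A(T^2+|z|^2)\le2c_0A(1+|z|^2)E\le E/4 .
\]
Hence $W_\theta\in\cE(E)$.

By monotonicity in $n$ we may assume $n\ge E^{d/2}$. Then $T=T_0(nE^2)^{1/(4+d)}$ satisfies $T\ge T_0\sqrt E$. For $d=3$ we have $n\le T^7$, so the last term of \eqref{eq.IG} is at most $CnT^{-3}$. Thus $I(\theta)\le CnT^{-d}$ for $d=2$ and $d=3$, and \eqref{eq.vT} yields
\[
R_n(\mathsf M,\cE(E))\ge\frac c{nT^{-d}+T^4E^{-2}}\ge c'\Big(\frac{E^{d/2}}n\Big)^{4/(4+d)} .\qedhere
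\]
\end{proof}

The last family also separates the two classes of measurements in a testing problem with two equally likely hypotheses.

\begin{corollary}
There is an absolute constant $C$ such that, for every $E\ge1$, two mixtures of Gaussian states with mean photon number at most $E$ have the following property. Given $n$ copies, some Wigner-positive measurement distinguishes them with error probability at most $CE/n$, while every Gaussian protocol has error probability at least $\frac12-C(n/E^{3/2})^{1/2}$.
\end{corollary}

For $n=\lceil E^{5/4}\rceil$ and $E\to\infty$, the two error probabilities tend to $0$ and $1/2$.

\begin{proof}
Take $z=0$, $T=T_0\sqrt E$ and the states $W_{\pm\theta_0}$. Their values at the origin differ by at least a positive constant. Apply the Wigner-positive estimator of Theorem \ref{thm.upper}, with frequency parameter a large multiple of $\sqrt E$. By \eqref{eq.bias} its bias is less than a quarter of that constant, and its variance is at most $CE/n$. Chebyshev's inequality gives the first bound.

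For the second we may assume $n\le E^{3/2}$. The total variation distance between the two laws of $Y$ is at most $\frac12\int_{-\theta_0}^{\theta_0}I(\theta)^{1/2}d\theta$, and $I(\theta)\le Cn/E^{3/2}$ by \eqref{eq.IG}.
\end{proof}

\section{Technical Lemmas}\label{sec.lemmas}

Throughout this section $H$ is a fixed profile.

\begin{lemma}\label{lem.mix}
There is a constant $A$ such that the following hold for all $T\ge1$.
\begin{enumerate}
\item[(i)] The functions $\varphi_{T^2}$ and $AT^2\varphi_{T^2}\pm\Gamma h_T$ belong to $\cC$.
\item[(ii)] There is $V_T\in\cC$ with $V_T\pm\Gamma h_T\in\cC$, $\int V_T\le A$ and $\int|\zeta|^2V_T(\zeta)d\zeta\le AT^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma_{x,\phi}$ be the normal density with mean $xe^{i\phi}$, variance $1/(4T^2)$ in the direction $e^{i\phi}$, and variance $T^2$ in the perpendicular direction. It represents a pure squeezed state. Put $\lambda=1-1/(4T^4)\ge3/4$, and let $f$ be the $N(0,\lambda T^2)$ density on $\R$.

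If $x$ is drawn from $f$ and then $\zeta$ from $\Gamma_{x,\phi}$, the point $\zeta$ has density $\varphi_{T^2}$. Given $\zeta$, the variable $x$ is normal with mean $\lambda[\zeta,\phi]$ and variance $\lambda/(4T^2)$. Therefore, for real $r$,
\begin{equation}\label{eq.wave}
\int e^{iTrx/\lambda}\,\Gamma_{x,\phi}(\zeta)f(x)\,dx=\varphi_{T^2}(\zeta)\,e^{iTr[\zeta,\phi]-r^2/(8\lambda)} .
\end{equation}

Next, $\Gamma h_T/\varphi_{T^2}=2T^2e^{-b|\zeta|^2}h_T$ with $b=1-1/(2T^2)$. The Fourier transform of this function is $G(|w|/T)$, where
\[
G(r)=2\,\bE H(|r+\xi/T|),\qquad r\in\R,
\]
and $\xi\in\C$ has density $\varphi_{2b}$. The function $G$ is even. Since $H$ is smooth and supported in $(0,1)$,
\[
|G(r)|+|G'(r)|\le C\,\mathbb P(|\xi|\ge|r|-1)\le Ce^{-(|r|-1)_+^2/4}.
\]
Fourier inversion in polar coordinates, followed by \eqref{eq.wave}, gives
\begin{equation}\label{eq.rep}
\Gamma h_T=\frac1\pi\int_0^\pi\!\!\int T^2F(Tx)\,\Gamma_{x,\phi}\,f(x)\,dx\,d\phi,
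\qquad F(y)=\frac1{4\pi}\int|r|G(r)e^{r^2/(8\lambda)}e^{iry/\lambda}\,dr .
\end{equation}
Because $1/(8\lambda)\le1/6<1/4$, the function $|r|G(r)e^{r^2/(8\lambda)}$ and its weak derivative are bounded in $L_1\cap L_2$, uniformly in $T$. So $F$ is real and uniformly bounded, and by Plancherel's theorem $\|F\|_1\le C\|(1+|y|)F\|_2\le C$.

Part (i) follows by comparing \eqref{eq.rep} with the case $r=0$ of \eqref{eq.wave}. For (ii), define $V_T$ by the integral in \eqref{eq.rep} with $|F|$ in place of $F$. Its mass is at most $T\|F\|_1\sup f\le C$. Its second moment is at most $T\|F\|_1\sup_x(x^2+2T^2)f(x)\le CT^2$.
\end{proof}

For a positive semidefinite $2\times2$ matrix $D$, we write $h^D$ for the convolution of a function $h$ with the law $N(0,D)$, and $\lambda(D)$ for the smaller eigenvalue of $D$.

\begin{lemma}\label{lem.blur}
Fix $\mu>0$. Let $\Tr D=\mu$, and let $U$ have law $N(m,\Sigma)$ with $\Sigma+D/2\ge I/4$. As $T\to\infty$, uniformly in $m$, $\Sigma$ and $D$,
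\[
T^3\,\bE\big[h_T^D(U)^2\big]\le\frac{\int H^2}{2\pi^{3/2}\sqrt\mu}\,\varphi_{\Sigma+D/2}(m)\,1\{\lambda(D)\le1/T\}+o(1).
\]
\end{lemma}

\begin{proof}
Writing both factors as Fourier integrals, we have
\[
\bE\big[h_T^D(U)^2\big]=\frac1{(2\pi)^4}\iint\widetilde h_T(w+\tfrac v2)\,\widetilde h_T(w-\tfrac v2)\,e^{-\ip w{Dw}}\,e^{i\ip vm-\frac12\ip v{(\Sigma+D/2)v}}\,dv\,dw .
\]
The product of the first two factors differs from $\widetilde h_T(w)^2$ by at most $CT^{-5}|v|\,1\{|w|\le T\}$. As $D$ has an eigenvalue at least $\mu/2$, we have $\int_{|w|\le T}e^{-\ip w{Dw}}dw\le CT$. Consequently
\[
\bE\big[h_T^D(U)^2\big]=\frac{\varphi_{\Sigma+D/2}(m)}{4\pi^2}\int\widetilde h_T(w)^2e^{-\ip w{Dw}}dw+O(T^{-4}),
\]
where $\varphi_{\Sigma+D/2}$ is uniformly bounded. With $\lambda=\lambda(D)$, the last integral equals
\[
T^{-2}\int_0^1xH(x)^2e^{-\lambda T^2x^2}\int_0^{2\pi}e^{-(\mu-2\lambda)T^2x^2\sin^2\phi}\,d\phi\,dx .
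\]
On the support of $H$ the variable $x$ is bounded away from zero. If $\lambda>1/T$, the expression is exponentially small in $T$. If $\lambda\le1/T$, Laplace's method shows that the inner integral is $(2+o(1))\sqrt{\pi/\mu}/(Tx)$, uniformly. This proves the lemma.
\end{proof}

\begin{lemma}\label{lem.key}
Let $\mathsf M$ be $\Block$ or $\Gauss$. Apply a protocol in $\mathsf M$ to $n$ independent modes in pure Gaussian states, and suppose that the modes with index in a set $J$ are in the vacuum. In the phase space model put $S=\sum_{j\in J}h_T(Z_j)$. Then, as $T\to\infty$,
\[
\Var\big(\bE[S\mid Y]\big)\le\frac{|J|\,(\Lambda_{\mathsf M}+o(1))}{\pi^{5/2}T^3}+C|J|^2e^{-\delta T^2},
\]
where $C$, $\delta>0$ and the $o(1)$ term depend only on $H$.
\end{lemma}

\begin{proof}
We condition on the seed. The preparation of the modes outside $J$ can be made part of the protocol. We may therefore assume that all $N$ modes start in the vacuum, so that $Z\in\C^N$ has law $N(0,I/2)$.

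\medskip\noindent\emph{Step 1: the protocol as a martingale.} Each result has the form $Y_t=\ip{u_t}Z+y_t$, where $u_t\in\C^N$ and $y_t\in\R$ are determined by the earlier results. The vectors $u_t$ give the $q$ coordinates of one symplectic map, the composition of all the steps. Hence they are linearly independent over $\R$, and $\operatorname{Im}u_s^*u_t=0$ for all $s,t$. Subtracting $y_t$ and applying the real Gram--Schmidt procedure does not change the information available at any step. So we may assume that $Y_t=\ip{u_t}Z$, and that $u_1,\dots,u_N$ is an orthonormal basis of $\C^N$ over $\C$.

Let $Y_t'=\ip{iu_t}Z$ be the conjugate coordinate, which is never observed. Then $Z=\sum_t(Y_t+iY_t')u_t$. By induction on $t$, given the first $t-1$ pairs $(Y_s,Y_s')$, the projection of $Z$ on the complex orthogonal complement of $u_1,\dots,u_{t-1}$ has law $N(0,I/2)$ on that space. It follows that all the $Y_t$ and $Y_t'$ are independent $N(0,1/2)$ variables.

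We realize $Y_t$ and $Y_t'$ as the increments over $((t-1)/2,t/2]$ of two independent standard Brownian motions $B$ and $B'$, with joint filtration $(\cF_s)$. Put $u(s)=u_t$ on this interval, and write $u_j(s)$ for the $j$th coordinate of $u(s)$. The process $u$ is predictable with respect to $B$ alone, and
\begin{equation}\label{eq.res}
\int_0^{N/2}u(s)u(s)^*\,ds=\tfrac12I .
\end{equation}
Define
\[
M(s)=\int_0^su\,dB,\qquad M'(s)=\int_0^siu\,dB',\qquad Z(s)=M(s)+M'(s),
\]
so that $Z=Z(N/2)$. For $\omega\in\C^N$ the martingale $\ip\omega{Z(s)}$ has quadratic variation $\int_0^s|u^*\omega|^2$. By \eqref{eq.res} its final value is the constant $|\omega|^2/2$. Thus for any stopping time $\sigma\le N/2$ the remaining variation
\[
Q(\sigma,\omega)=\int_\sigma^{N/2}|u^*\omega|^2\,ds
\]
is $\cF_\sigma$-measurable. Optional stopping for the bounded martingale $\exp\big(i\ip\omega{Z(s)}+\frac12\int_0^s|u^*\omega|^2\big)$ now gives
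\begin{equation}\label{eq.char}
\bE\big[e^{i\ip\omega{Z-Z(\sigma)}}\,\big|\,\cF_\sigma\big]=e^{-Q(\sigma,\omega)/2}.
\end{equation}

\medskip\noindent\emph{Step 2: averaging over the early conjugate noise.} Write $h_T=\sum_lh_l$ according to $H=\sum_lH_l$. Put $c_l=a_l^2/(1+a_l^2)<1/2$, so that $c_l(2-c_l)=\kappa(a_l)^2$. For $j\in J$ let
\[
\tau_{jl}=\inf\Big\{s:\int_0^s|u_j|^2=\frac{c_l}2\Big\},\qquad
D_{jl}=\int_0^{\tau_{jl}}(iu_j)(iu_j)^{\mathsf T}\,ds,
\]
where $iu_j$ is viewed as a vector in $\R^2$. By \eqref{eq.res} we have $\tau_{jl}<N/2$, and $\Tr D_{jl}=c_l/2$. Define
\[
S_{jl}=h_l^{D_{jl}}\big(Z_j-M_j'(\tau_{jl})\big).
\]
Given the whole path of $B$, the process $u$ and the time $\tau_{jl}$ are fixed. The vector $M_j'(\tau_{jl})$ is then $N(0,D_{jl})$ and independent of $Z_j-M_j'(\tau_{jl})$. Hence $\bE[S_{jl}\mid B]=\bE[h_l(Z_j)\mid B]$. As $Y$ is a function of $B$, Jensen's inequality gives
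\begin{equation}\label{eq.jensen}
\Var\big(\bE[S\mid Y]\big)\le\bE\Big[\Big(\sum_{j\in J}\sum_lS_{jl}\Big)^2\Big].
\end{equation}

\medskip\noindent\emph{Step 3: the cross terms.} Let $(j,l)\ne(k,l')$ and $\sigma=\max(\tau_{jl},\tau_{kl'})$. Let $e_j$ denote the standard basis vectors of $\C^N$. By Fourier inversion,
\[
S_{jl}S_{kl'}=\frac1{(2\pi)^4}\iint\widetilde h_l(w)\widetilde h_{l'}(w')\,\xi(w,w')\,e^{i\ip\omega{Z-Z(\sigma)}}\,dw\,dw',\qquad\omega=we_j+w'e_k,
\]
where $\xi(w,w')$ is $\cF_\sigma$-measurable and has modulus at most one. We claim that, for some $\delta>0$,
\begin{equation}\label{eq.Q}
Q(\sigma,\omega)\ge2\delta T^2
\end{equation}
on the support of the integrand.

By symmetry it is enough to consider the event $\sigma=\tau_{jl}$. From \eqref{eq.res} we have $\omega_j/2=\int u_j\,(u^*\omega)\,ds$. Split this integral at $\sigma$ and apply Cauchy--Schwarz to each part:
\[
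\frac{|\omega_j|}2\le\Big(\frac{c_l}2\cdot\frac{|\omega|^2}2\Big)^{1/2}+\Big(\frac{Q(\sigma,\omega)}2\Big)^{1/2}.
\]
Equivalently,
\[
\sqrt{2Q(\sigma,\omega)}\ge|\omega_j|-\sqrt{c_l}\,|\omega| .
\]
Suppose that $j\ne k$, and put $b=\max_lb_l<1$. Then $|\omega|\ge a_lT$ and
\[
\frac{|\omega_j|^2}{|\omega|^2}=\frac{|w|^2}{|w|^2+|w'|^2}\ge\frac{a_l^2}{a_l^2+b^2}>c_l .
\]
Suppose instead that $j=k$, so that $l\ne l'$. Then $|\omega_j|=|\omega|=|w+w'|$ is at least $T$ times the distance between the two intervals, and $c_l<1/2$. In both cases \eqref{eq.Q} follows. Together with \eqref{eq.char} and $\|\widetilde h_l\|_1\le C$, it gives
\begin{equation}\label{eq.cross}
|\bE[S_{jl}S_{kl'}]|\le Ce^{-\delta T^2}.
\end{equation}

\medskip\noindent\emph{Step 4: the diagonal terms.} Write $\tau=\tau_{jl}$, $D=D_{jl}$, $m=M_j(\tau)$ and $\nu=(1-c_l)/2\ge1/4$. Formula \eqref{eq.char} with $\omega=we_j$ shows that $Z_j-Z_j(\tau)$ is $N(0,\nu I)$ and independent of $\cF_\tau$. So, given $\cF_\tau$, the argument $Z_j-M_j'(\tau)$ of $S_{jl}$ is $N(m,\nu I)$. Lemma \ref{lem.blur}, applied to $H_l$ with $\mu=c_l/2$, gives
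\[
T^3\,\bE[S_{jl}^2]\le\frac{\int H_l^2}{\pi^{3/2}\sqrt{2c_l}}\;\bE\big[\varphi_{\nu I+D/2}(m)\,1\{\lambda(D)\le1/T\}\big]+o(1).
\]
When $\lambda(D)\le1/T$, the eigenvalues of $D$ are within $1/T$ of $0$ and $c_l/2$. Therefore
\[
\frac{\varphi_{\nu I+D/2}(m)}{\varphi_{\nu I+D}(m)}\le\Big(\frac{\det(\nu I+D)}{\det(\nu I+D/2)}\Big)^{1/2}=\Big(\frac2{2-c_l}\Big)^{1/2}+o(1).
\]
Given $(m,D)$, the point $Z_j=m+M_j'(\tau)+(Z_j-Z_j(\tau))$ has law $N(m,\nu I+D)$, while its unconditional density is $\Gamma$. Thus $\bE\,\varphi_{\nu I+D}(\zeta-m)=\Gamma(\zeta)$ for almost every $\zeta$, and by continuity for every $\zeta$. At $\zeta=0$ this reads $\bE\,\varphi_{\nu I+D}(m)=1/\pi$. We conclude that
\begin{equation}\label{eq.diag}
T^3\,\bE[S_{jl}^2]\le\frac{\int H_l^2}{\pi^{5/2}\sqrt{c_l(2-c_l)}}+o(1)=\frac{\int H_l^2}{\pi^{5/2}\kappa(a_l)}+o(1).
\end{equation}
Substituting \eqref{eq.cross} and \eqref{eq.diag} in \eqref{eq.jensen} proves the lemma for $\Gauss$.

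\medskip\noindent\emph{Step 5: block protocols.} Consider first a single block. Then $u$ is deterministic, and we can average over all the conjugate noise. The final values $M$ and $M'$ of the two martingales are independent normal vectors, and observing $Y$ is the same as observing $M$. Let $D_j$ be the covariance of $M_j'$. Then $\Tr D_j=1/2$, the law of $M_j$ is $N(0,I/2-D_j)$, and
\[
\bE[S\mid Y]=\sum_{j\in J}S_j,\qquad S_j=h_T^{D_j}(M_j).
\]
Apply Lemma \ref{lem.blur} with $\mu=1/2$ and $\Sigma+D_j/2=(I-D_j)/2\ge I/4$. When $\lambda(D_j)\le1/T$ we have $\varphi_{(I-D_j)/2}(0)=\sqrt2/\pi+o(1)$. Hence
\[
T^3\,\bE[S_j^2]\le\pi^{-5/2}\int H^2+o(1).
\]
For $j\ne k$ and $\omega=we_j+w'e_k$, the factor multiplying $\widetilde h_T(w)\widetilde h_T(w')/(2\pi)^4$ in the Fourier integral for $\bE[S_jS_k]$ is
\[
\exp\big(-\tfrac12\ip w{D_jw}-\tfrac12\ip{w'}{D_kw'}-\tfrac12\Var\ip\omega M\big)\le e^{-|\omega|^2/8}.
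\]
Here we used $\ip w{D_jw}+\ip{w'}{D_kw'}\ge\frac12\Var\ip\omega{M'}$ and $\Var\ip\omega M+\Var\ip\omega{M'}=|\omega|^2/2$. Thus $|\bE[S_jS_k]|\le Ce^{-\delta T^2}$, which proves the claim for one block.

With several blocks, the points of a new block are independent of the earlier results, and later results depend on them only through the results of their own block. So $\bE[S\mid Y]-\bE S$ is a sum of martingale differences, one for each block. Each conditional variance obeys the one-block bound, with $J$ replaced by its intersection with the block. The sizes of these intersections sum to $|J|$, and their squares sum to at most $|J|^2$.
\end{proof}

\begin{lemma}\label{lem.info}
Fix $H$ and $\epsilon$. As $T\to\infty$, the Fisher information of the family \eqref{eq.family} satisfies \eqref{eq.IG} and \eqref{eq.IP}. The bounds are uniform in $n$, in the measurement, in $|\theta|\le\theta_0\le1$, and in $V$ subject to \eqref{eq.V}.
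\end{lemma}

\begin{proof}
In all cases the outcome $Y$ is a randomization of independent points $Z_1,\dots,Z_n$ with density $W_\theta$. We have $W_\theta\ge\epsilon_\theta\Gamma$, and $\epsilon_\theta\to\epsilon$ uniformly. The information in the points themselves is
\[
n\int\frac{\Gamma^2(h_T-\bar h_T)^2}{W_\theta}\le\frac n{\epsilon_\theta}\int\Gamma h_T^2\le CnT^{-2},
\]
which gives \eqref{eq.IP}.

For \eqref{eq.IG}, fix $\theta$ and use the second expression in \eqref{eq.family} to draw each $Z_j$ in two stages. With probability $\epsilon_\theta$ we put $j$ in a random set $J$ and draw $Z_j$ from $\Gamma$. Otherwise we choose a pure Gaussian state from the normalized mixing measure of $V+\theta\Gamma h_T$, and draw $Z_j$ from its Wigner function. Let $\mathcal L$ record $J$ and the chosen states.

Since $\mathbb P(j\in J\mid Z_j)=\epsilon_\theta\Gamma(Z_j)/W_\theta(Z_j)$, the score of the points is
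\[
\sum_{j=1}^n\frac{\Gamma(Z_j)(h_T(Z_j)-\bar h_T)}{W_\theta(Z_j)}=\epsilon_\theta^{-1}\,\bE\big[S-|J|\bar h_T\,\big|\,Z_1,\dots,Z_n\big],
\qquad S=\sum_{j\in J}h_T(Z_j).
\]
The outcome depends on $\mathcal L$ only through the points, so its score is $\epsilon_\theta^{-1}\bE[S-|J|\bar h_T\mid Y]$. As $\bE[S\mid\mathcal L]=|J|\bar h_T$, Jensen's inequality gives
\[
I(\theta)\le\epsilon_\theta^{-2}\,\bE\Big[\Var\big(\bE[S\mid Y,\mathcal L]\,\big|\,\mathcal L\big)\Big].
\]
Given $\mathcal L$, we are in the setting of Lemma \ref{lem.key}. Inequality \eqref{eq.IG} follows from $\bE|J|=n\epsilon_\theta$ and $|J|\le n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BW} K. Banaszek and K. W\'odkiewicz, Direct probing of quantum phase space by photon counting, \emph{Phys. Rev. Lett.} 76 (1996), 4344.
\bibitem{BGA} C. Butucea, M. Gu\c t\u a and L. Artiles, Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data, \emph{Ann. Statist.} 35 (2007), 465--494.
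\bibitem{CG} K. E. Cahill and R. J. Glauber, Density operators and quasiprobability distributions, \emph{Phys. Rev.} 177 (1969), 1882.
\bibitem{Cav} L. Cavalier, Efficient estimation of a density in a problem of tomography, \emph{Ann. Statist.} 28 (2000), 630--647.
\bibitem{CMF} Senrui Chen, F. A. Mele, M. Fanizza, A. Li, Z. Mann, H.-Y. Huang, Y. Chen and J. Preskill, What resources are needed for optimal learning of bosonic Gaussian states?, arXiv:2603.18136.
\bibitem{CGYZ} Sitan Chen, W. Gong, Q. Ye and Z. Zhang, The log log jam in Gaussian state tomography, arXiv:2607.12983.
\bibitem{GL} R. D. Gill and B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound, \emph{Bernoulli} 1 (1995), 59--79.
\bibitem{GM} R. D. Gill and S. Massar, State estimation for large ensembles, \emph{Phys. Rev. A} 61 (2000), 042312.
\bibitem{GA} M. Gu\c t\u a and L. Artiles, Minimax estimation of the Wigner function in quantum homodyne tomography with ideal detectors, arXiv:math/0611117.
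\bibitem{Lami} L. Lami, Quantum data hiding with continuous-variable systems, \emph{Phys. Rev. A} 104 (2021), 052428.
\bibitem{LMP} K. Lounici, K. Meziani and G. Peyr\'e, Minimax and adaptive estimation of the Wigner function in quantum homodyne tomography with noisy data, arXiv:1506.06941.
\bibitem{ME} A. Mari and J. Eisert, Positive Wigner functions render classical simulation of quantum computation efficient, \emph{Phys. Rev. Lett.} 109 (2012), 230503.
\bibitem{Roy} A. Royer, Wigner function as the expectation value of a parity operator, \emph{Phys. Rev. A} 15 (1977), 449.
\bibitem{SW} K. K. Sabapathy and A. Winter, Bosonic data hiding: power of linear vs non-linear optics, arXiv:2102.01622.
\bibitem{TS} M. Takeoka and M. Sasaki, Discrimination of the binary coherent signal: Gaussian-operation limit and simple non-Gaussian near-optimal receivers, \emph{Phys. Rev. A} 78 (2008), 022320.
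\bibitem{VR} K. Vogel and H. Risken, Determination of quasiprobability distributions in terms of probability distributions for the rotated quadrature phase, \emph{Phys. Rev. A} 40 (1989), 2847.
\end{thebibliography}

\end{document}
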